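\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ve}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tail}{tail}

\title{Decentralised convex optimisation with accelerated bit complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With probability-proportional-to-size quantization, the accelerated primal-dual method of Pasechnyuk, Dvurechensky, Uribe and Gasnikov makes $T=O(\ve^{-1/2})$ iterations but sends $\tO(\ve^{-2})$ bits. We give a method with the same stochastic oracle, the same order of iterations and oracle calls, and a large deviation guarantee, which sends $\tO(T+\min\{BS/\ve,\,B^2R^2/\ve^2\})$ bits per edge. Here $R$ and $S$ bound the Euclidean norm and the $1$-norm of a dual solution, and $B$ bounds the variation of the dual gradient in the $1$-norm \emph{near the solution only}. For entropy-regularised problems, such as Wasserstein barycentres, $B=O(\sqrt\ve)$, so the number of bits has the accelerated order $\tO(S/\sqrt\ve)$. In high dimension this is optimal up to logarithms.
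\end{abstract}

\section{Introduction}
When a convex problem is split between the nodes of a network, acceleration reduces the number of messages and quantization reduces their length. The two savings are hard to combine. Full messages cost a factor of the dimension $n$. Sampled messages avoid this factor, but they add noise, and averaging out the noise takes about $\ve^{-2}$ samples however few iterations are made. This paper shows how to avoid both costs.

\textbf{Contributions.} We start from the main result of \cite{pps}: Theorem~2 there, with the parameter choices of Theorems~3 and~4. Suppose that the dual function is $L$-smooth and has a solution of norm at most $R$, and that every stochastic dual gradient has $1$-norm at most $B_0$. With probability-proportional-to-size (PPS) quantization, $T=O(\sqrt{LR^2/\ve})$ iterations and
\[
\tO\big(T+B_0^2R^2/\ve^2\big)\ \text{bits}
\]
suffice with high probability, plus a second term of order $\ve^{-2}$ for restoring the primal variable. Our Theorem~\ref{thm:main} keeps the numbers of iterations and oracle calls and needs
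\begin{equation}\label{eq:N}
\tO(T+N)\ \text{bits per edge},\qquad N=\min\Big\{\frac{BS}{\ve},\ \frac{B^2R^2}{\ve^2}\Big\}.
\end{equation}
There are three improvements.
\begin{enumerate}
\item The global bound $B_0$ gives way to a bound $B$ on the $\ve$-level set of the Lagrangian. For consensus problems one can always take $B=2B_0$. If the local functions are $1/L$-strongly convex in the $1$-norm, one can take $B=\sqrt{2L\ve}$.
\item The first term of $N$ is linear in $B/\ve$. The choice $S=\sqrt nR$ is always allowed, and gives the Euclidean accuracy criterion of \cite{pps}.
\item Restoring the primal variable costs no communication, and the bound does not depend on the edges of the graph.
\end{enumerate}
The first two together lower the exponent of $1/\ve$ from $2$ to $1/2$ in both applications considered in \cite{pps}. Theorem~\ref{thm:lower} shows that $\Omega(N)$ bits are necessary in high dimension. Table~\ref{tab} lists the main cases.

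\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|c|}
\hline
Method & Extra hypothesis & Communication\\\hline
Full vectors \cite{ddgun,gdg} & none & $n\sqrt{LR^2/\ve}$\\
PPS \cite{pps} & gradients of $1$-norm $\le B_0$ & $B_0^2R^2/\ve^2$\\\hline
This work & gradients of $1$-norm $\le B_0$ & $\min\{B_0S/\ve,\ B_0^2R^2/\ve^2\}$\\
This work & simplex, $k$-sparse solution & $\min\{S\sqrt{kL/\ve},\ kLR^2/\ve\}$\\
This work & strong convexity in the $1$-norm & $\min\{S\sqrt{L/\ve},\ LR^2/\ve\}$\\\hline
\end{tabular}
\caption{Communication for consensus problems, with $R\le S\le\sqrt nR$. Logarithms, the additive term $T$, and the graph factors and primal restoration term of the earlier methods are omitted.}
\label{tab}
\end{table}

\textbf{Motivating application.} Consider the Wasserstein barycentre (WB) on $n$ support points, with costs in $[0,1]$ and entropic regularisation $\gamma$, when each node can only sample its own measure. The bounds for full vectors and for PPS are of order $n^{3/2}/\sqrt{\gamma\ve}$ and $n/\ve^2$. We obtain $\tO(n/\sqrt{\gamma\ve})$.

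\textbf{Related works.} \textit{Decentralised optimisation.} Optimal numbers of rounds are studied in \cite{scaman}, and accelerated methods with a stochastic dual oracle in \cite{ddgun,gdg}. Sliding \cite{loz} separates oracle calls from rounds by means of local steps. These methods exchange full vectors. Cutting-plane protocols \cite{ghadiri} depend only logarithmically on the accuracy, but their bit bounds are quadratic in the dimension. Our local step is the accelerated stochastic step of \cite{lan} with a quadratic penalty, whose residual is that of Douglas--Rachford splitting \cite{lm}. Restarts under a growth condition are classical; see \cite{jnes}.

\textit{Quantization.} PPS extends the sampling scheme of \cite{kugd}. The related Maurey sparsification gives communication logarithmic in $n$ when all nodes sample one distribution \cite{acharya}. Distributed Frank--Wolfe sends $O(1/\ve)$ atoms for smooth objectives on a $1$-norm ball \cite{bellet}. The closest idea to our quantizer is that of \cite{cjst}, where bilinear games are solved by sampling coordinates according to the current iterate, with an analysis in local norms. A running time proportional to the square root of the input size divided by $\ve$ appears there. Sampling according to the curvature of a mirror map is also used in \cite{lp}. Our potential is the conjugate of the hyperbolic entropy of \cite{ghs}. We also borrow event-triggered transmission (see \cite{lls}), the shifting of gradients before compression \cite{diana}, and Count-Sketch \cite{ccf}, which was applied to distributed gradient methods in \cite{ivkin}. The new steps are Lemma~\ref{lem:lazy}, which charges the error of stale coordinates to the penalty, and Lemmas~\ref{lem:stage} and~\ref{lem:centre}, which restart the method from a centre that is never transmitted.

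\textbf{Limitations.} The nodes keep a state and make local updates, so our quantizer does not replace PPS at a memoryless oracle. The network is static and has a fixed spanning tree. The constants of the problem must be known. Local arithmetic is exact, while all messages are finite bit strings. Our bit bound has more logarithmic factors than that of \cite{pps}. For $S<\sqrt nR$, feasibility is measured in a norm weaker than the Euclidean one. For coupled constraints on $m$ nodes, unlike consensus, $B$ may carry a factor $\sqrt m$. We report no experiments.

\textbf{Notations.} The network is a connected graph with $m$ nodes and diameter $D$. A \emph{pass} aggregates messages towards the root of a breadth-first tree and broadcasts the result, in at most $2D$ rounds.

For $u=(u^1,\dots,u^m)\in(\R^n)^m$, the vector $u^i$ is held by node $i$, and $u_j\in\R^m$ collects the $j$th coordinates. We give $\R^m$ the inner product $\frac1m\sum_iu_j^iv_j^i$, with norm $|\cdot|$. Put $\ip uv=\frac1m\sum_i(u^i)^\top v^i$ and
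\[
\|u\|^2=\ip uu,\quad \|u\|_1=\sum_j|u_j|,\quad \|u\|_\infty=\max_j|u_j|,\quad \|u\|_\circ^2=\frac1m\sum_i\|u^i\|_1^2 .
\]
Norms of the vector of a single node are the usual ones. We have $\|u\|_\circ\le\|u\|_1\le\sqrt m\|u\|_\circ$ and $\|u\|_1\le\sqrt n\|u\|$. \emph{Averaging} replaces each $u^i$ by the mean over the nodes, and \emph{centring} subtracts that mean. We denote either of these orthogonal projectors by $Q$, and the other by $P$. Both act on each $u_j$ separately, and $Q-P$ is an isometry. The symbol $\tO$ hides powers of $\log(mnTN/\delta)$, where $\delta$ is the failure probability.

\section{Lazy quantization}\label{sec:lazy}
PPS sends a coordinate with probability proportional to its size and treats the unsent ones as zero. We keep the old value of an unsent coordinate, and let its size determine how often it is refreshed.

Fix $\theta>0$, $\ell\ge1$, numbers $\kappa_1,\dots,\kappa_H\in(0,1)$, and positive weights $\alpha_1,\dots,\alpha_H$ with sum $1$. Put $\Gamma_t=\sum_{s\le t}\alpha_s$. At step $t$ the nodes receive $v_t\in(\R^n)^m$, which may depend on the past in any way. They choose an \emph{anchor} $w_t$, which determines
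\begin{equation}\label{eq:zdy}
z_t=v_t+\kappa_tw_t,\qquad d_t=Q(z_t-w_t)-Pz_t,\qquad y_t=\sum_{s\le t}\alpha_sd_s .
\end{equation}
The nodes do not compute $d_t$ or $y_t$. Note that
\begin{equation}\label{eq:iso}
z_t-Qw_t=(Q-P)d_t .
\end{equation}
For $y\in\R^m$ let $\psi(y)=\frac{\theta^2}{n}\big(\cosh\frac{|y|}\theta-1\big)$ and $h(y)=\frac1n\cosh\frac{|y|}\theta$. The function $\psi$ is convex, and direct differentiation gives
\begin{equation}\label{eq:psi}
\nabla^2\psi(y)\preceq h(y)I,\quad h(y')\le \e^{|y'-y|/\theta}h(y),\quad |\nabla\psi(y)|\le\theta h(y)\le\frac\theta n+|\nabla\psi(y)| .
\end{equation}
Put $\Psi_t=\sum_j\psi(y_{t,j})$ and $E_t=\sum_{s\le t}\alpha_s\|d_s\|^2$. Then $\sum_jh(y_{t,j})=1+\Psi_t/\theta^2$.

We would like to have $w_{t,j}=\nabla\psi(y_{t,j})$. A \emph{refresh} of coordinate $j$ at step $t$ finds $w_{t,j}$ and a rate $h_j$ such that
\begin{equation}\label{eq:refresh}
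|w_{t,j}-\nabla\psi(y_{t,j})|\le\upsilon:=\frac\theta{4n},\qquad h(y_{t,j})\le h_j\le2h(y_{t,j}).
\end{equation}
After it, each node knows $h_j$, its own entry of $w_{t,j}$, and the mean of all the entries. Lemma~\ref{lem:refresh} in the appendix implements a refresh with $O(1)$ integers per edge. We start from $w_0=y_0=0$ and $h_j=1/n$, so that \eqref{eq:refresh} holds at step $0$ for free.

\begin{alg}[Lazy quantizer, step $t$]\label{alg:lazy}\leavevmode
\begin{enumerate}
\item Call $j$ \emph{due} if $(\Gamma_t-\Gamma_s)h_j>1/8$, where $s\ge0$ is its last refresh step.
\item Independently for all $i$ and $j$, node $i$ \emph{nominates} $j$ with probability
\[
1-\exp\Big(-\frac{\ell\alpha_t}{m\theta^2}\big[(v_t+\kappa_tw_{t-1}-Qw_{t-1})^i_j\big]^2\Big).
\]
One pass makes the set of nominated indices known to all nodes.
\item Refresh, in parallel, all due or nominated coordinates. For the others put $w_{t,j}=w_{t-1,j}$.
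\end{enumerate}
\end{alg}

\begin{lemma}\label{lem:lazy}
With probability at least $1-(nH+1)\e^{-\ell}$ the following hold.
\begin{enumerate}
\item[(a)] $\sum_{s\le t}\alpha_s\ip{d_s}{w_s}\ge\Psi_t-E_t/2-\theta^2/8$ for all $t\le H$.
\item[(b)] $\|w_t\|_1\le3(\theta+\Psi_t/\theta)$ for all $t\le H$.
\item[(c)] There are at most $44(1+\max_t\Psi_t/\theta^2)+\ell(10E_H/\theta^2+3)$ refreshes.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tilde d_t$ be the value that $d_t$ would have with $w_t=w_{t-1}$. Let $I_{t,j}$ indicate that $j$ is nominated at step $t$. By \eqref{eq:iso}, given the past and $v_t$, these indicators are independent with means $1-\e^{-\pi_{t,j}}$, where $\pi_{t,j}=\ell\alpha_t|\tilde d_{t,j}|^2/\theta^2$.

For fixed $j$ and $s$, the product $\prod_{s<p\le t}(1-I_{p,j})\e^{\pi_{p,j}}$ is a non-negative martingale in $t$ with mean $1$. By the maximal inequality, all these $nH$ martingales stay below $\e^\ell$, except with probability $nH\e^{-\ell}$. Write $E^j_{s,t}=\sum_{s<p\le t}\alpha_p|d_{p,j}|^2$. Without a refresh we have $d_{p,j}=\tilde d_{p,j}$, so
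\begin{equation}\label{eq:ev1}
E^j_{s,t}\le\theta^2\quad\text{whenever $j$ is not refreshed in $(s,t]$.}
\end{equation}
Next, $\exp(I_{t,j}-2\min\{1,\pi_{t,j}\})$ has conditional mean at most $1$. By Markov's inequality, except with probability $\e^{-\ell}$,
\begin{equation}\label{eq:ev2}
\sum_{(t,j)\text{ not due}}I_{t,j}\le\ell+2\sum_{(t,j)\text{ not due}}\min\{1,\pi_{t,j}\}.
\end{equation}
The rest of the proof is deterministic.

Let $s$ be the last refresh of $j$ before $t$, and put $\tau=\Gamma_t-\Gamma_s$. Suppose that $j$ is not due at $t$ and that $E^j_{s,t}\le\theta^2$. By Cauchy--Schwarz, $|y_{p,j}-y_{s,j}|^2\le\tau E^j_{s,t}\le\theta^2$ for $s<p\le t$. Hence \eqref{eq:psi} and $\tau h(y_{s,j})\le1/8$ give
\begin{equation}\label{eq:stale}
\sum_{s<p\le t}\alpha_p|\nabla\psi(y_{p,j})-\nabla\psi(y_{s,j})|^2\le\big(\e\,\tau h(y_{s,j})\big)^2E^j_{s,t}\le\tfrac18E^j_{s,t}.
\end{equation}

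(a) By \eqref{eq:ev1}, we may apply \eqref{eq:stale} to each maximal run of steps in $[1,t]$ without a refresh of $j$. Together with \eqref{eq:refresh}, this yields
\[
\sum_{s\le t}\sum_j\alpha_s|w_{s,j}-\nabla\psi(y_{s,j})|^2\le E_t/4+2n\upsilon^2\le E_t/4+\theta^2/8 .
\]
Convexity gives $\Psi_t\le\sum_{s\le t}\sum_j\alpha_s\ip{d_{s,j}}{\nabla\psi(y_{s,j})}$. It remains to use $\ip d{\nabla\psi-w}\le|d|^2/4+|\nabla\psi-w|^2$.

(b) If $s\le t$ is the latest refresh of $j$, then $|y_{t,j}-y_{s,j}|\le\theta$ by \eqref{eq:ev1}. So after step $t$ we have $|w_{t,j}|\le\upsilon+\e\theta h(y_{t,j})$ and $h_j\le2\e h(y_{t,j})$. Sum the first bound over $j$.

(c) Each due refresh closes an interval with $\tau h_j>1/8$. By the bound on $h_j$ just proved, there are at most
\[
16\e\sum_t\alpha_t\sum_jh(y_{t-1,j})\le44\big(1+\max_t\Psi_t/\theta^2\big)
\]
of them. The other refreshes are counted by \eqref{eq:ev2}. In the sum on its right side, the pairs without a refresh contribute at most $\ell E_H/\theta^2$. Consider a pair $(t,j)$ that is refreshed but not due, with previous refresh $s$. If $E^j_{s,t}>\theta^2$, it contributes at most $1\le\ell E^j_{s,t}/\theta^2$. Otherwise \eqref{eq:stale} applies. Since $\tilde d_t-d_t=((1-\kappa_t)Q+\kappa_tP)(w_t-w_{t-1})$, we have
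\[
|\tilde d_{t,j}|\le|d_{t,j}|+|\nabla\psi(y_{t,j})-\nabla\psi(y_{s,j})|+2\upsilon ,
\]
and so $\alpha_t|\tilde d_{t,j}|^2\le4E^j_{s,t}+12\alpha_t\upsilon^2$. For each $j$ the intervals $(s,t]$ are disjoint, and $12n\upsilon^2\le\theta^2$. The whole sum is therefore at most $\ell(5E_H/\theta^2+1)$.
\end{proof}

\section{Affine constraints}\label{sec:aff}
Node $i$ has a closed proper convex function $f_i$ on $\R^{n_i}$, a matrix $A_i\in\R^{n\times n_i}$ and a vector $b_i\in\R^n$. Write $Ax-b=(A_ix^i-b_i)_{i\le m}$ and $\|x\|^2=\frac1m\sum_i\|x^i\|_2^2$. The problem is
\begin{equation}\label{eq:primal}
\min\Big\{f(x)=\frac1m\sum_{i=1}^mf_i(x^i)\ :\ Q(Ax-b)=0\Big\}.
\end{equation}
If $Q$ is averaging, the constraint is the general coupled system $\sum_iA_ix^i=\sum_ib_i$. If $Q$ is centring, $A_i=I$ and $b_i=0$, it is consensus. The dual problem is to minimise
\[
\varphi(\lambda)=\frac1m\sum_i\varphi_i(\lambda^i),\qquad\varphi_i(\lambda^i)=\max_{x^i}\big\{(\lambda^i)^\top(A_ix^i-b_i)-f_i(x^i)\big\},
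\]
over $\lambda=Q\lambda$. Given $R\le S\le\sqrt nR$, put
\[
\Lambda=\{\lambda=Q\lambda:\ \|\lambda\|\le R,\ \|\lambda\|_1\le S\}.
\]
We seek $x$, with $x^i$ held by node $i$, such that
\begin{equation}\label{eq:target}
f(x)-f(x_*)\le\ve,\qquad\max_{\lambda\in\Lambda}\ip\lambda{Ax-b}\le\ve ,
\end{equation}
where $x_*$ solves \eqref{eq:primal}. For $S=\sqrt nR$ the second condition reads $\|Q(Ax-b)\|\le\ve/R$, as in \cite{pps}. We make four assumptions.
\begin{enumerate}
\item[A1.] The maxima are attained at points $x(\lambda)=(x^i(\lambda^i))_i$, and each $\varphi_i$ has an $L$-Lipschitz gradient. The dual problem has a solution $\lambda_*\in\Lambda$.
\end{enumerate}
Then $\nabla\varphi(\lambda)=Ax(\lambda)-b$. The point $x_*=x(\lambda_*)$ solves \eqref{eq:primal}, and $g_*=Ax_*-b$ satisfies $Qg_*=0$. Put
\[
\cL(x,\lambda)=f(x)-f(x_*)-\ip\lambda{Ax-b}.
\]
We have $\cL(\cdot,\lambda_*)\ge0$, $\varphi(\lambda_*)=-f(x_*)$, and
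\begin{equation}\label{eq:lin}
\varphi(\mu)+\ip{\nabla\varphi(\mu)}{\lambda-\mu}=-f(x_*)-\cL(x(\mu),\lambda).
\end{equation}
\begin{enumerate}
\item[A2.] Node $i$ can draw independent unbiased estimates of $x^i(\lambda^i)$. Their errors $\omega$ satisfy $\mathbb E\exp(\|A_i\omega\|_2^2/\sigma^2)\le\e$ and $\mathbb E\exp(\|\omega\|_2^2/\sigma_x^2)\le\e$.
\end{enumerate}
Let $X$ be the product over the nodes of the closed convex hulls of the possible estimates. It contains every $x(\lambda)$.
\begin{enumerate}
\item[A3.] If $\sigma_x>0$, then $f(x')\le f(x)+L_f\|x'-x\|+\ve/2$ for all $x,x'\in X$.
\item[A4.] If $x\in X$ and $\cL(x,\lambda_*)\le\ve$, then $\|A(x-x_*)\|_\circ\le B$ and $\|PA(x-x_*)\|_1\le B$.
\end{enumerate}
The appendix of \cite{pps} restores the primal variable using the bounds of A2 and A3 with $\sigma_x=\sigma/\|A\|_2$ and $L_f=L$, and without the slack $\ve/2$. Assumption A4 takes the place of the almost sure bound on the $1$-norm of the oracle. Increasing $L$ and $B$ if necessary, we suppose that $\ve\le\min\{LR^2,BR\}$. Then $N\ge BR/\ve\ge1$ in \eqref{eq:N}.

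\section{Theoretical guarantees}

\begin{theorem}\label{thm:main}
Assume A1--A4 and let $\delta\in(0,1)$. Algorithm~\ref{alg:main} makes $T=O(\sqrt{LR^2/\ve})$ iterations, $O(DT)$ communication rounds, and
\[
O\Big(T+\frac{(\sigma R+\sigma_xL_f)^2}{\ve^2}\log\frac T\delta\Big)
\]
oracle calls per node. With probability greater than $1-\delta$, its output satisfies \eqref{eq:target} and every edge carries
\[
O\Big(T+\min\Big\{\frac{BS}\ve,\frac{B^2R^2}{\ve^2}\Big\}\log^5\frac{mnTN}\delta\Big)\ \text{bits}.
\]
\end{theorem}

\subsection{Choice of parameters}
The method runs in stages with accuracies $\eta=2^K\ve/40,\ 2^{K-1}\ve/40,\dots,\ve/40$, where $K=\lceil\log_2(LR^2/\ve)\rceil$. A stage has $H=\lceil\sqrt{8LR^2/\eta}\rceil\ge3$ iterations, and $T$ is the sum of these lengths. All stages share the parameters
\[
\ell=2\ln\frac{10^5mnTN}\delta,\quad\theta=\frac\ve{40B\ell},\quad V=\min\{S\theta\ell,R^2\},\quad C_\delta=\sqrt2\Big(1+\sqrt{3\ln\tfrac{8T}\delta}\Big).
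\]
They satisfy
\begin{equation}\label{eq:sizes}
1\le V/\theta^2\le1600N\ell^2,\qquad R/\theta\le40N\ell,\qquad 1/(40N)\le V/R^2\le1 .
\end{equation}
Within a stage we use
\begin{gather*}
\alpha_t=\frac{2t}{H(H+1)},\qquad\beta=\frac\eta{R^2},\qquad\rho=\frac V\eta,\qquad\kappa_t=\frac{\alpha_t}{\alpha_t+\beta\rho},\\
r=1+\big(48C_\delta(\sigma R+\sigma_xL_f)/\eta\big)^2,\qquad r_t=\lceil\alpha_tr\rceil .
\end{gather*}

\begin{alg}[Primal-dual method]\label{alg:main}
Let $\tilde x$ be the mean of $\lceil r\rceil$ estimates of $x(0)$, with the $r$ of the first stage. In each stage do the following.
\begin{enumerate}
\item Compute a centre $c$ from $A\tilde x-b$ as in Lemma~\ref{lem:centre}. Put $z_0=\lambda_0=0$ and reset the quantizer.
\item For $t=1,\dots,H$:
\begin{enumerate}
\item put $\mu_t=(\Gamma_{t-1}\lambda_{t-1}+\alpha_tz_{t-1})/\Gamma_t$;
\item let $x_t$ be the mean of $r_t$ estimates of $x(\mu_t)$, and put $G_t=Ax_t-b$;
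\item put $v_t=(1-\kappa_t)\big(z_{t-1}-\frac{\alpha_t}\beta(G_t-c)\big)$ and obtain $w_t$ from Algorithm~\ref{alg:lazy};
\item put $z_t=v_t+\kappa_tw_t$ and $\lambda_t=(\Gamma_{t-1}\lambda_{t-1}+\alpha_tz_t)/\Gamma_t$.
\end{enumerate}
\item Put $\tilde x=\sum_t\alpha_tx_t$.
\end{enumerate}
Output the last $\tilde x$.
\end{alg}

Only the quantizer and the computation of $c$ communicate. For the analysis of a stage, put $\hat x=\sum_t\alpha_tx(\mu_t)$, $\zeta_t=G_t-\nabla\varphi(\mu_t)$ and
\[
\cN_t(\lambda)=\sum_{s\le t}\Big(\frac{\alpha_s^2}\beta\|\zeta_s\|^2-\alpha_s\ip{\zeta_s}{z_{s-1}-\lambda}\Big).
\]
A standard concentration argument (Lemma~\ref{lem:noise}) shows that, with high probability,
\begin{gather}
\|A(\tilde x-\hat x)\|\le\eta/(48R),\qquad L_f\|\tilde x-\hat x\|\le\eta,\label{eq:n1}\\
\cN_t(\lambda)\le\eta\quad\text{whenever }\lambda\in\{0,\lambda_*\}\text{ and }\max_{s<t}\|z_s-\lambda\|\le7R.\label{eq:n2}
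\end{gather}

\subsection{Primal-dual optimisation}
Call $c$ an \emph{$\eta$-centre} if $c=g_*+a+a'$, where
\begin{equation}\label{eq:centre}
Qa=0,\qquad\|a\|_1\le\frac\eta{\theta\ell},\qquad\|a'\|\le\frac\eta{\sqrt V},\qquad\|Qa'\|_\infty\le\frac{\eta\theta}{12V}.
\end{equation}
We do not require $Qc=0$. For consensus this would force the nodes to agree on an approximation of $x_*$, and sending one may take far more than $N$ bits.

\begin{lemma}\label{lem:stage}
Suppose that $c$ is an $\eta$-centre, and that \eqref{eq:n2} and the conclusions of Lemma~\ref{lem:lazy} hold in the stage. Then $\|z_t\|\le7R$, $\Psi_t\le32V$ and $E_t\le64V$ for all $t$, and
\[
\cL(\hat x,\lambda_*)\le16\eta,\qquad f(\hat x)-f(x_*)\le16\eta,\qquad\max_{\lambda\in\Lambda}\ip\lambda{A\tilde x-b}\le26\eta .
\]
\end{lemma}

\begin{proof}
Let $\lambda\in\Lambda$ and $u_t=(w_t-z_t)/\rho$. The update of $z_t$ is equivalent to
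\begin{equation}\label{eq:upd}
\beta(z_t-z_{t-1})=\alpha_t(c+u_t-G_t).
\end{equation}

\emph{Step 1: acceleration.} Denote the affine function \eqref{eq:lin} with $\mu=\mu_t$ by $l_t(\lambda)$. We have $\lambda_t-\mu_t=\alpha_t(z_t-z_{t-1})/\Gamma_t$ and $L\alpha_t^2/(2\Gamma_t)\le2L/H^2\le\beta/4$. Smoothness and convexity therefore give
\[
\Gamma_t\varphi(\lambda_t)\le\Gamma_{t-1}\varphi(\lambda_{t-1})+\alpha_tl_t(\lambda)+\alpha_t\ip{G_t-\zeta_t}{z_t-\lambda}+\tfrac\beta4\|z_t-z_{t-1}\|^2 .
\]
By \eqref{eq:upd} and Young's inequality,
\begin{align*}
\alpha_t\ip{G_t-c-u_t}{z_t-\lambda}&=\tfrac\beta2\big(\|z_{t-1}-\lambda\|^2-\|z_t-\lambda\|^2-\|z_t-z_{t-1}\|^2\big),\\
-\alpha_t\ip{\zeta_t}{z_t-z_{t-1}}&\le\tfrac\beta4\|z_t-z_{t-1}\|^2+\alpha_t^2\|\zeta_t\|^2/\beta .
\end{align*}
Sum over the steps. Use $\varphi(\lambda_t)\ge\ip{\lambda_t}{g_*}-f(x_*)$, $\Gamma_t\lambda_t=\sum_{s\le t}\alpha_sz_s$ and $\ip{g_*}\lambda=0$ to get
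\begin{equation}\label{eq:acc}
\sum_{s\le t}\alpha_s\cL(x(\mu_s),\lambda)+\frac\beta2\|z_t-\lambda\|^2\le\frac\eta2+\mathcal R_t+\cN_t(\lambda),
\end{equation}
where $\mathcal R_t=\sum_{s\le t}\alpha_s\ip{u_s+a+a'}{z_s-\lambda}$.

\emph{Step 2: the term $\mathcal R_t$.} Splitting into $Q$- and $P$-components and using \eqref{eq:iso}, we find
\begin{align*}
\ip{w_s-z_s}{z_s-\lambda}&=\ip{d_s}{\lambda-w_s}-\|d_s\|^2,\\
\ip{a+a'}{z_s-\lambda}&=\ip{(Q-P)a'-a}{d_s}+\ip{Qa'}{w_s-\lambda}.
\end{align*}
So Lemma~\ref{lem:lazy}(a) gives
\begin{equation}\label{eq:R}
\rho\mathcal R_t\le\ip{\lambda-\rho a+\rho(Q-P)a'}{y_t}-\Psi_t-\frac{E_t}2+\frac{\theta^2}8+\sum_{s\le t}\alpha_s\ip{\rho Qa'}{w_s-\lambda}.
\end{equation}
For any vector $u$ we claim that
\begin{equation}\label{eq:conj}
\ip u{y_t}\le\begin{cases}V+\Psi_t/4&\text{if }\|u\|_1\le V/(\theta\ell),\\2V+E_t/8&\text{if }\|u\|\le\sqrt V.\end{cases}
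\end{equation}
The second case follows from $\|y_t\|^2\le E_t$. In the first case, by \eqref{eq:sizes}, the maximiser of $\ip{u_j}y-\psi(y)/4$ has
\[
|y|=\theta\operatorname{arsinh}(4n|u_j|/\theta)\le\theta\ln(1+12800nN\ell)\le\theta\ell .
\]
The maximum is thus at most $\theta\ell|u_j|$, and summing over $j$ proves the claim.

By \eqref{eq:centre}, the first case covers $-\rho a$ and the second covers $\rho(Q-P)a'$. By the definition of $V$, one of the two covers $\pm\lambda$. The first inner product in \eqref{eq:R} is therefore at most $5V+\Psi_t/2+E_t/4$. Moreover, $\|\rho Qa'\|\le\sqrt V$ and $\|\rho Qa'\|_\infty\le\theta/12$. Hence $|\ip{\rho Qa'}\lambda|\le V$, and $\ip{\rho Qa'}{w_s}\le(\theta^2+\Psi_s)/4$ by Lemma~\ref{lem:lazy}(b). Substitute these bounds into \eqref{eq:acc} and divide by $\eta=V/\rho$. Since $\theta^2\le V$,
\begin{equation}\label{eq:master}
\frac1\eta\sum_{s\le t}\alpha_s\cL(x(\mu_s),\lambda)+\frac{\|z_t-\lambda\|^2}{2R^2}+\frac{\Psi_t}{2V}+\frac{E_t}{4V}\le7+\frac{\max_{s\le t}\Psi_s}{4V}+\frac{\cN_t(\lambda)}\eta .
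\end{equation}

\emph{Step 3: conclusions.} Take $\lambda=\lambda_*$, so that all terms on the left are non-negative. Suppose that $\|z_s-\lambda_*\|\le6R$ for $s<t$, which is true for $t=1$. Then $\cN_s(\lambda_*)\le\eta$ for $s\le t$ by \eqref{eq:n2}. Applying \eqref{eq:master} at the step $s\le t$ with the largest $\Psi_s$ gives $\max_{s\le t}\Psi_s\le32V$. So the right side at step $t$ is at most $16$. This gives $\|z_t-\lambda_*\|\le6R$, which completes the induction, and also $E_t\le64V$ and $\|z_t\|\le7R$.

Now \eqref{eq:master} with $t=H$ and $\lambda\in\{\lambda_*,0\}$, together with convexity of $f$, proves the two bounds for $\hat x$. Finally, summing \eqref{eq:upd} and using $Qu_t=-Qd_t/\rho$, we get
\[
Q(A\tilde x-b)=Qa'-Qy_H/\rho-\beta Qz_H .
\]
The inner products of the three terms with $\lambda\in\Lambda$ are at most $\eta$, $18\eta$ and $7\eta$. The middle bound uses \eqref{eq:conj}.
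\end{proof}

\subsection{Choice of the centre}
We use the following guarantee for Count-Sketch \cite{ccf}. For $v\in\R^n$, let $\tail_k(v)$ be the Euclidean distance from $v$ to the set of $k$-sparse vectors. Let $\ell\ge\ln n$. There is a random matrix $\Phi$ with $O(k\ell)$ rows and entries in $\{0,\pm1\}$, described by $O(\ell^2)$ bits, with this property. For each fixed $v$, with probability at least $1-\e^{-\ell}$, one can compute from $\Phi v$ a vector $\hat v$ with $\|\hat v-v\|_\infty\le\tau:=\tail_k(v)/\sqrt k$.

Let $\check v$ keep the $2k$ entries of $\hat v$ of largest magnitude and be zero elsewhere. Then
\begin{equation}\label{eq:cs}
\|v-\check v\|_\infty\le3\tail_k(v)/\sqrt k,\qquad\|v-\check v\|_2\le5\tail_k(v).
\end{equation}
Indeed, let $J$ be the set of kept indices and $J'$ that of the $2k$ largest entries of $v$. On $J$ the error is at most $\tau$, and outside $J'$ we have $|v_j|\le\tau$. If $j\in J'\setminus J$, then there is $j'\in J\setminus J'$, and $|v_j|\le|v_{j'}|+2\tau\le3\tau$. The squared error is thus at most $(2+18+1)k\tau^2$. If $2k\ge n$, we simply take $\Phi=I$ and $\check v=v$.

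\begin{lemma}\label{lem:centre}
Let $\eta\ge\ve/40$. Suppose that some $\hat x\in X$ satisfies $\cL(\hat x,\lambda_*)\le32\eta$ and $\|A(\tilde x-\hat x)\|\le\eta/(24R)$. From $A\tilde x-b$, in two passes with $O(N\ell^4)$ bits per edge, the nodes can compute a vector that is an $\eta$-centre with probability at least $1-m\e^{-\ell}$.
\end{lemma}

\begin{proof}
Put $u=A(\hat x-x_*)$. By convexity, A4 applies to $x_*+\frac\ve{40\eta}(\hat x-x_*)$. Since $40B/\ve=1/(\theta\ell)$, we get $\|Pu\|_1\le\eta/(\theta\ell)$ and $\|Qu\|_\circ\le\|u\|_\circ+\|Pu\|_1\le2\eta/(\theta\ell)$.

The nodes round $A\tilde x-b$ to the nearest multiples of $\eta/(12R\sqrt n)$. The result is $g=g_*+u+\nu$ with $\|\nu\|\le\eta/(12R)\le\eta/(12\sqrt V)$. Let $v=Qg=Qu+Q\nu$ and $k=\lceil36V/\theta^2\rceil=O(N\ell^2)$. The root draws and broadcasts $\Phi$, and one pass computes $\sum_i\Phi g^i$. By linearity, node $i$ then knows $\Phi v^i$. It puts $c^i=g^i-\check v^i$.

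In units of the grid, the entries of $m\Phi v^i$ are integers of magnitude $O(m^{3/2}nN)$, by the bounds on $Qu$ and $\nu$ and by \eqref{eq:sizes}. So the sums can be taken modulo a number with $O(\ell)$ bits, however large $g_*$ is. The cost is $O(k\ell^2)=O(N\ell^4)$ bits.

We have $\tail_k(v^i)\le\|(Qu)^i\|_1/\sqrt k+\|(Q\nu)^i\|_2$. As $\ell\ge4$, the root mean square of this quantity over the nodes is at most
\[
\frac{2\eta}{\theta\ell\sqrt k}+\frac\eta{12\sqrt V}\le\frac\eta{6\sqrt V}.
\]
If \eqref{eq:cs} holds at every node, then $\|v-\check v\|\le5\eta/(6\sqrt V)$ and $\|v-\check v\|_\infty\le\eta/(2\sqrt{kV})\le\eta\theta/(12V)$. Since $c=Pg+v-\check v$, conditions \eqref{eq:centre} hold with $a=Pu$ and $a'=P\nu+v-\check v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The numbers of iterations and oracle calls are geometric sums over the stages, and each iteration makes at most four passes. The event of Lemma~\ref{lem:noise}, the events of Lemma~\ref{lem:lazy} and the Count-Sketch guarantees hold in all stages, except with probability $\delta/2+(2n+m)T\e^{-\ell}<\delta$. Assume that they hold.

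Before the first stage take $\hat x=x(0)$. By \eqref{eq:lin} and smoothness, $\cL(x(0),\lambda_*)\le LR^2/2\le32\eta$, so Lemma~\ref{lem:centre} gives an $\eta$-centre. If a stage starts from an $\eta$-centre, then Lemma~\ref{lem:stage} and \eqref{eq:n1} give the hypotheses of Lemma~\ref{lem:centre} for $\eta/2$. By induction, Lemma~\ref{lem:stage} applies to every stage. In the last one $\eta=\ve/40$. By A3 and \eqref{eq:n1}, we get $f(\tilde x)-f(x_*)\le17\eta+\ve/2\le\ve$, and the violation of the constraints is at most $26\eta\le\ve$.

By Lemmas~\ref{lem:lazy}(c) and~\ref{lem:stage}, a stage makes $O(\ell V/\theta^2)=O(N\ell^3)$ refreshes. By Lemmas~\ref{lem:lazy}(b) and~\ref{lem:stage} and by \eqref{eq:sizes}, the quantities in Lemma~\ref{lem:refresh} satisfy $Z=O(N\ell^2)$ and $1/q=O(NT^4)$. So a refresh costs $O(\ell)$ bits per edge. This includes its index, because each node forwards only the union of the nominations in its subtree. Marking the end of that list takes $O(1)$ bits per iteration. With the centre, a stage costs $O(H+N\ell^4)$ bits, and there are $K+1=O(\ell)$ stages.
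\end{proof}

\subsection{Lower bound}
The next theorem uses a counting argument of the kind introduced in \cite{tl}. It allows any number of rounds, shared randomness and unlimited local computation.

\begin{theorem}\label{thm:lower}
Let $1\le k=\lfloor N/16\rfloor\le n$. There is a family of two-node consensus problems with exact oracles that satisfy A1--A4 for every $L\ge B^2/(2k\ve)$. Their dual gradients have $1$-norm at most $2B$, and their functions are $2\ve/B^2$-strongly convex in the $1$-norm. Any protocol that attains \eqref{eq:target} on each of them with probability at least $1/2$ exchanges at least $k/6-2$ bits in the worst case.
\end{theorem}

\begin{proof}
Identify $\R^k$ with the first $k$ coordinates of $\R^n$, and let $a\in\{\pm2B/k\}^k$. Let $f_1$ be $0$ at $a$ and $+\infty$ elsewhere. Let $f_2(x)=k\ve\|x\|_2^2/B^2$ on $\{x\in\R^k:\|x\|_1\le2B\}$, and $+\infty$ elsewhere. Both functions are strongly convex with modulus $2k\ve/B^2$ in the Euclidean norm and $2\ve/B^2$ in the $1$-norm. The first modulus gives the stated $L$. The second gives $\cL(x,\lambda_*)\ge\ve\|x-x_*\|_\circ^2/B^2$, and hence A4, because $\|Pu\|_1\le\|u\|_\circ$ when $P$ is averaging. By the choice of $k$, the set $\Lambda$ contains $(-\lambda,\lambda)$ for every $\lambda\in\{\pm4\ve/B\}^k$. The choice $\lambda=2k\ve a/B^2$ is a dual solution.

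Condition \eqref{eq:target} forces $x^1=a$ and $\frac{2\ve}B\sum_{j\le k}|x^2_j-a_j|\le\ve$. So the signs of $x^2$ and $a$ differ in at most $k/4$ of the first $k$ places. Draw $a$ uniformly and fix the randomness of the protocol. If it exchanges at most $p$ bits, node $2$ has at most $2^{p+1}$ possible outputs. By Hoeffding's inequality, each output is correct for at most a fraction $\e^{-k/8}$ of the vectors $a$. Thus $2^{p+1}\e^{-k/8}\ge1/2$, and $p\ge k/6-2$.
\end{proof}

\section{Distributed setup}
Consider consensus, so that $Q$ is centring, $A_i=I$ and $b_i=0$. Let every $f_i$ be $\gamma$-strongly convex, so that $L=1/\gamma$. If the $f_i$ are differentiable with $\|\nabla f_i(x^i_*)\|_2\le B_*$, one may take $R=B_*$ and $S=\sqrt nB_*$.

\begin{cor}\label{cor:cons}
Assume A1--A3 and $\ve\le R^2/\gamma$. With probability greater than $1-\delta$, Algorithm~\ref{alg:main} attains \eqref{eq:target} in $T=O(R/\sqrt{\gamma\ve})$ iterations, with the following number of bits per edge.
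\begin{enumerate}
\item If all estimates have $1$-norm at most $B_0$, it is
\[
\tO\big(T+\min\{B_0S/\ve,\ B_0^2R^2/\ve^2\}\big).
\]
\item If all estimates lie in the probability simplex, and the solution has mass at most $\sqrt{k\ve/\gamma}$ outside its $k\ge1$ largest coordinates, it is
\[
\tO\big(\min\{S\sqrt{k/(\gamma\ve)},\ kR^2/(\gamma\ve)\}\big).
\]
\item If the $f_i$ are $\gamma$-strongly convex in the $1$-norm, it is
\[
\tO\big(\min\{S/\sqrt{\gamma\ve},\ R^2/(\gamma\ve)\}\big).
\]
When $n$ is at least this minimum, the bound is optimal up to logarithms, already for two nodes.
\end{enumerate}
\end{cor}

\begin{proof}
Here $\|Pu\|_1\le\|u\|_\circ$, so only the first inequality of A4 has to be checked. In case 1 take $B=\max\{2B_0,\ve/R\}$. In case 2, strong convexity gives $\cL(x,\lambda_*)\ge\frac\gamma2\|x-x_*\|^2$, and
\[
\|x^i-x_*^i\|_1=2\sum_j\max\{x^i_{*,j}-x^i_j,0\}\le2\sqrt k\|x^i-x_*^i\|_2+2\sqrt{k\ve/\gamma}.
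\]
So $B=5\sqrt{k\ve/\gamma}$ is valid. In case 3, $\cL(x,\lambda_*)\ge\frac\gamma2\|x-x_*\|_\circ^2$, and we take $B=\sqrt{2\ve/\gamma}$. In the last two cases $T=O(BR/\ve)=O(N)$. Optimality follows from Theorem~\ref{thm:lower} with $B=\sqrt{2\ve/\gamma}$.
\end{proof}

Let $W$ be the Laplacian of the graph, $\chi$ its condition number and $d_{\max}$ the largest degree. Since $D=O(\sqrt\chi\log m)$ \cite{am}, our number of rounds exceeds the usual $\sqrt\chi R/\sqrt{\gamma\ve}$ by at most a logarithmic factor. Corollary~1 of \cite{pps} states feasibility in the form $\|(\sqrt W\otimes I)x\|_2\le\ve\sqrt{2m}/B_*$. As $\|W\|_2\le2d_{\max}$, this form follows from \eqref{eq:target} on taking $R=\sqrt{d_{\max}}B_*$ and $S=\sqrt nR$ in our bounds.

\section{Application example}

\subsection{WB problem}
Node $i$ samples $\xi$ from its own measure. The cost of moving $\xi$ to the $j$th support point is $C_j(\xi)\in[0,C]$. The regularised semi-discrete WB problem is the consensus problem with $f_i=\varphi_i^*$, where, up to an additive constant \cite{ddgun},
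\[
\varphi_i(\lambda)=\gamma\,\mathbb E\ln\sum_{j=1}^n\exp\frac{\lambda_j-C_j(\xi)}\gamma .
\]

\begin{cor}
Let $\ve\le nC^2/\gamma$. Sending $\tO(nC/\sqrt{\gamma\ve})$ bits per edge, the nodes find probability vectors $x^i$ such that, with probability greater than $1-\delta$, $f(x)-f(x_*)\le\ve$ and $\|Qx\|\le\ve/(C\sqrt n)$.
\end{cor}

\begin{proof}
We have $u^\top\nabla^2\varphi_iu\le\|u\|_\infty^2/\gamma$, so $f_i$ is $\gamma$-strongly convex in the $1$-norm. The gradient of the integrand lies in the simplex, so A2 holds with $\sigma=\sigma_x=\sqrt2$. The function $\varphi_i$ differs from $\gamma\ln\sum_j\e^{\lambda_j/\gamma}$ by a bounded function, so $f_i$ is finite exactly on the simplex. It is therefore continuous there, and a dual solution exists \cite[Theorems 10.2 and 28.2]{rock}. Uniform continuity gives A3 with a finite $L_f$, which affects only the number of local samples.

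Let $p=\nabla\varphi_i(\lambda_*^i)$ be the barycentre. Then $p_j=\e^{\lambda^i_{*,j}/\gamma}\,\mathbb E[\e^{-C_j(\xi)/\gamma}/Z_i(\xi)]$, where $Z_i$ does not depend on $j$. Hence $\lambda^i_{*,j}=\gamma\ln p_j+s_i+u^i_j$ with $u^i_j\in[0,C]$ and constants $s_i$. Adding a multiple of the all-ones vector to $\lambda^i$ does not change $\nabla\varphi_i$, and $\lambda_*=Q\lambda_*$. So $Qu$ is also a dual solution. Its entries lie in $[-C,C]$, and we apply case 3 of Corollary~\ref{cor:cons} with $R=C\sqrt n$ and $S=Cn$.
\end{proof}

\subsection{Log-sum-exp}
Let $f_i(x)=\sum_lx_l\ln(x_l/p_{il})$ on a probability simplex, with $p_{il}>0$. Let the columns of $A_i$ be probability vectors, and let $Q$ be averaging. Then \eqref{eq:primal} is an entropy-linear program, and
\[
\varphi_i(\lambda)=\ln\sum_lp_{il}\exp\big((A_i^\top\lambda)_l\big)-b_i^\top\lambda
\]
is, up to the linear term, the second example of \cite{pps}. Here $L=1$ and the oracle is exact. Suppose that $\Lambda$ contains a dual solution and that $\ve\le R^2$. Pinsker's inequality gives $\cL(x,\lambda_*)\ge\frac12\|A(x-x_*)\|_\circ^2$, so A4 holds with $B=\sqrt{2m\ve}$. Theorem~\ref{thm:main} then gives $\tO(\min\{S\sqrt{m/\ve},\ mR^2/\ve\})$ bits per edge. The PPS bound is of order $R^2/\ve^2$.

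\section{Discussion}
The $\ve^{-2}$ bits of PPS have two causes: quantization errors are treated as noise, and that noise is as large near the solution as far from it. Lazy refreshes deal with the first cause and local centres with the second. Neither increases the order of the number of iterations or oracle calls. Under strong convexity in the $1$-norm, the resulting number of bits is optimal up to logarithms in high dimension. Theorem~\ref{thm:lower} does not cover $n\ll N$, which includes the WB problem at high accuracy, and we do not claim optimality there.

\appendix
\section{Technical statements}

\subsection{For the quantizer}
\begin{lemma}\label{lem:refresh}
A refresh at step $t$ can be made in three passes with $O(\log(mnZ/q))$ bits per edge, where $q=\alpha_t\min\{\kappa_t,1-\kappa_t\}$ and $Z=1+\max_{s\le t}(\|z_s\|+\|w_s\|)/\theta$.
\end{lemma}

\begin{proof}
We omit the index $j$, so all vectors lie in $\R^m$. Integers are sent in a self-delimiting code. Let $M=\alpha_t((1-\kappa_t)Q+\kappa_tP)$, so that $qI\preceq M\preceq I$. By \eqref{eq:zdy}, $y_t=p-Mw_t$ with $p=Qp'-Pp''$, where
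\[
p'=\alpha_tv_t+\sum_{s<t}\alpha_s(z_s-w_s),\qquad p''=\alpha_tv_t+\sum_{s<t}\alpha_sz_s .
\]
Each node knows its entries of $p'$ and $p''$.

The first pass finds the least power of two $U\ge1$ such that all these entries have magnitude at most $U\theta$. Then $U\le2\sqrt mZ$. The nodes round the entries to the nearest multiples of $\omega=q\upsilon/(18U)$. This replaces $p$ by $\hat p$ with $|\hat p-p|\le\omega$ and $|\hat p|\le2U\theta$.

The second pass computes exactly the sums and the sums of squares of the rounded entries of $p'$ and $p''$. Each node now knows $|Q\hat p|$, $|P\hat p|$ and its own entries of $Q\hat p$ and $P\hat p$. Consider the equations
\[
\hat y=\frac{Q\hat p}{1+\alpha_t(1-\kappa_t)\varsigma}+\frac{P\hat p}{1+\alpha_t\kappa_t\varsigma},\qquad\varsigma=\frac{\theta\sinh(|\hat y|/\theta)}{n|\hat y|},
\]
where the last ratio is $1/n$ at $\hat y=0$. After substituting the first equation, the right side of the second is a positive, continuous, non-increasing function of $\varsigma\ge0$, determined by the two norms. So there is a unique root, and every node can find it. Each node thereby knows $|\hat y|$ and its entry of $\hat w=\varsigma\hat y$. By construction, $\hat w=\nabla\psi(\hat y)$ and $\hat y=\hat p-M\hat w$.

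The nodes round $\hat w$ to the same grid to obtain $w_t$, and put $h_j=\e^{1/3}h(\hat y)$. The third pass computes the exact mean of $w_t$.

We check \eqref{eq:refresh}. We have $|y_t-\hat y|\le2\omega\le\theta/3$ and $\e^{2/3}<2$, so \eqref{eq:psi} gives the bounds on $h_j$. Since $\ip{\hat w}{\hat y}\ge0$, we have $q|\hat w|^2\le\ip{\hat w}{\hat p}$. Hence $|\hat w|\le2U\theta/q$ and $h(\hat y)\le3U/q$. Therefore
\[
|w_t-\nabla\psi(y_t)|\le\omega+2\omega\,\e\,h(\hat y)\le18U\omega/q=\upsilon .
\]
In units of the grid, every transmitted integer is bounded by a fixed polynomial in $m$, $n$, $U$ and $1/q$.
\end{proof}

\subsection{For Theorem~\ref{thm:main}}
We use \cite[Theorem 2.1]{jnem}. Let $\omega_1,\dots,\omega_p$ be martingale differences in a Euclidean space, with $\mathbb E[\exp(\|\omega_l\|^2/s_l^2)\mid\text{past}]\le\e$ for deterministic $s_l$. Then, for $\tau\ge0$,
\begin{equation}\label{eq:jn}
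\Pr\Big(\Big\|\sum_l\omega_l\Big\|>\sqrt2(1+\tau)\Big(\sum_ls_l^2\Big)^{1/2}\Big)\le\e^{-\tau^2/3}.
\end{equation}

\begin{lemma}\label{lem:noise}
With probability at least $1-\delta/2$, \eqref{eq:n1} and \eqref{eq:n2} hold in every stage, and the initial batch satisfies $\|A(\tilde x-x(0))\|\le\eta/(48R)$ for the first $\eta$.
\end{lemma}

\begin{proof}
By Jensen's inequality, the bounds of A2 also hold in the norm $\|\cdot\|$ for a vector made of one sample per node. We apply \eqref{eq:jn} to sums over such single samples, with $\sqrt2(1+\tau)=C_\delta$. Each application fails with probability at most $\delta/(8T)$. In a stage we have $\sum_t\alpha_t^2/r_t\le1/r$. So $3H+2$ applications give
\begin{gather*}
\|\zeta_t\|\le\frac{C_\delta\sigma}{\sqrt{r_t}},\qquad\|A(\tilde x-\hat x)\|\le\frac{C_\delta\sigma}{\sqrt r},\qquad\|\tilde x-\hat x\|\le\frac{C_\delta\sigma_x}{\sqrt r},\\
\Big|\sum_{s\le t}\alpha_s\ip{\zeta_s}{z_{s-1}-\lambda}\mathbf 1\{\|z_{s-1}-\lambda\|\le7R\}\Big|\le\frac{7C_\delta\sigma R}{\sqrt r}
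\end{gather*}
for all $t\le H$ and $\lambda\in\{0,\lambda_*\}$. The choice of $r$ gives \eqref{eq:n1}. Under the condition in \eqref{eq:n2}, all the indicators equal $1$, and $\cN_t(\lambda)\le\eta/48^2+7\eta/48\le\eta$. The initial batch needs one more application. As $H\ge3$, there are at most $4T$ applications in all.
\end{proof}

\end{document}
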